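# A trust region algorithm with dual contractions and the complexity of nonconvex-strongly concave minimax problems with few dual variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the second-order oracle complexity of nonconvex-strongly concave minimax problems depends on the number $m$ of maximization variables. For unrestricted $m$, the optimal high-accuracy rate is known to be $\kappa^{3/4}\epsilon^{-3/2}$. We propose a Minimax Trust Region Algorithm with Dual Contractions (MINIMAX-TRDC), which finds a second order stationary point with $\tilde{\mathcal O}(\kappa^{(m-1)/2}\epsilon^{-3/2})$ oracle calls in any primal dimension, and we prove lower bounds for every fixed $m$. Up to logarithmic factors, the optimal deterministic rate at high accuracy is $\epsilon^{-3/2}$ for $m=1$, $\kappa^{1/2}\epsilon^{-3/2}$ for $m=2$, and $\kappa^{3/4}\epsilon^{-3/2}$ for every $m\ge3$.

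## 1 Introduction

We study the minimax problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}f(x,y),\tag{1.1}$$
where $f$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, is $\mu$-strongly concave in $y$, and may be nonconvex in $x$. The goal is a second order stationary point (SSP) of $P(x)=\max_yf(x,y)$. Let $\kappa=\ell/\mu$, let $\Delta$ bound the initial gap of $P$, and put
$$T_\epsilon=\Delta\sqrt\rho\,\epsilon^{-3/2}.$$
This is the optimal number of second-order oracle calls for plain minimization [6, 7].

Cubic regularization [2, 3] and the MINIMAX-TR algorithm of Yao and Xu [1] solve (1.1) in $\mathcal O(\kappa^{3/2}T_\epsilon)$ outer iterations. Zhou, Chen, Luo and Liu [4] recently reduced the total number of calls to $\tilde{\mathcal O}(\kappa^{3/4}T_\epsilon)$ and proved a matching lower bound. Zhang et al. [5] obtained the same high-accuracy rate for first order stationary points (FSP). These lower bounds place no limit on $m$.

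Yao and Xu attribute the slow progress of MINIMAX-TR to its small radius, which is of order $\kappa^{-3/2}\sqrt{\epsilon/\rho}$. Their test problem has only five dual variables, and applications such as AUC maximization have one. We ask whether few dual variables allow the radius $\sqrt{\epsilon/\rho}$ of plain minimization, and how many oracle calls a step of that length must cost.

### 1.1 Contributions

We answer both questions for every fixed $m$. The precise setting is given in Section 2.

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. Fix $m$, and let $\epsilon\le c\mu^2/\rho$, $T_\epsilon\ge1/c$ and $D_y\ge\mu/\rho$. Under Assumption 2.1, with $n$ unrestricted, the deterministic oracle complexity of finding an $(\epsilon,\kappa^{3/4}\sqrt{\rho\epsilon})$-SSP of $P$ is*
$$\tilde\Theta(T_\epsilon)\ \text{ if }m=1,\qquad\tilde\Theta(\kappa^{1/2}T_\epsilon)\ \text{ if }m=2,\qquad\tilde\Theta(\kappa^{3/4}T_\epsilon)\ \text{ if }m\ge3.$$
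*For $m\le2$, the same rates are optimal for finding an $\epsilon$-FSP and for finding an $(\epsilon,\sqrt{\rho\epsilon})$-SSP.*

The upper bound for $m\ge3$ is from [4], and the lower bound for $m=1$ is from [6]. The remaining bounds come from two new results.

- **Upper bound (Theorem 3.4).** For every $\epsilon\le\ell^2/\rho$, MINIMAX-TRDC finds an $(\epsilon,\sqrt{\rho\epsilon})$-SSP with $\tilde{\mathcal O}(\kappa^{(m-1)/2}(1+T_\epsilon))$ calls. This curvature tolerance does not involve $\kappa$. Reaching it by rescaling $\epsilon$ in [4] takes $\tilde{\mathcal O}(\kappa^3T_\epsilon)$ calls, so for this target our bound is better for all $m\le6$. For $m=1$, the condition number appears only in logarithms.
- **Lower bound (Theorem 5.2).** Two dual variables force the factor $\kappa^{1/2}/\log\kappa$, and three force $\kappa^{3/4}$.

As in [5], only oracle calls are counted. The subproblems of MINIMAX-TRDC need no calls, but we do not claim that they can be solved in polynomial time.

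### 1.2 Related Works

**Trust region and cubic regularization.** Cubic regularization [7] and TRACE [8] attain the rate $\epsilon^{-3/2}$ for minimization. Second-order methods for (1.1) include [1–3, 9, 10]. MINIMAX-TRACE [1] contracts a ball in the primal space. Our algorithm keeps a large primal ball and contracts a cube in the dual space.

**Minimax problem.** We take from [4, 5] the passage to the Moreau envelope, whose dual maximizer is $\mathcal O(\sqrt\kappa)$-Lipschitz. The elimination of the proximal variable in Section 2 and the quadratic coupling in Section 5 follow [5]. For cutting planes on a small block of a saddle point problem, see [11].

**Stationary points in low dimension.** Vavasis [12], Bubeck and Mikulincer [13], and Hollender and Zampetakis [14] studied minimization in fixed dimension. The algorithms of [13, 14] trap a stationary point by sampling hyperplanes, and [15] extends this to higher smoothness. We borrow this idea. In our setting a wall is a hypersurface of $\mathbb R^n$ and cannot be sampled, so we control it through concavity and through penalties accumulated as in the Borwein–Preiss principle [18].

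Hidden valleys as lower bounds go back to [12], and [13] uses the unpredictable paths of [19]. Recent lower bounds in fixed dimension include the optimality of gradient descent [16] and bounds for second-order oracles on a box [17]. We need hard functions that can be chained, so we give our own construction in Section 4. The chaining adapts the resisting oracle of [6].

## 2 Preliminaries

Norms are Euclidean or spectral. The *jet* of a function at a point consists of its value, gradient and Hessian. One oracle call returns the jet of $f$ at one point. The notation $\tilde{\mathcal O}$ hides constants depending on $m$ and powers of logarithms of the problem parameters. It hides no dependence on $n$. Let $y^*(x)=\arg\max_yf(x,y)$.

**Assumption 2.1.** The gradient $\nabla f$ is $\ell$-Lipschitz, $\nabla^2f$ is $\rho$-Lipschitz, and $f(x,\cdot)$ is $\mu$-strongly concave. The starting pair satisfies $P(x_0)-\inf P\le\Delta$ and $\|y_0-y^*(x_0)\|\le D_y$. These constants are known.

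**Definition 2.2.** A point $x$ is an $\epsilon$-FSP of a function $F$ if $\|\nabla F(x)\|\le\epsilon$. It is an $(\epsilon,\epsilon_H)$-SSP if also $\nabla^2F(x)\succeq-\epsilon_HI$.

We use three known results.

**Lemma 2.3.**

*(a) [3] We have $\nabla P=\nabla_xf$ and $\nabla^2P=\nabla^2_{xx}f-\nabla^2_{xy}f(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$, evaluated at $(x,y^*(x))$. These maps are Lipschitz with constants $(1+\kappa)\ell$ and $(1+\kappa)^3\rho$.*

*(b) [4, Theorem 11] Let $\tilde\rho=\rho(4+\kappa)^{3/2}$, $\epsilon\le\ell^2/\tilde\rho$ and $T_\epsilon\ge1$. A deterministic algorithm finds an $(\epsilon,\sqrt{\tilde\rho\epsilon})$-SSP of $P$ with $\tilde{\mathcal O}(\kappa^{3/4}T_\epsilon)$ calls.*

*(c) [6] If $\epsilon\le c\ell^2/\rho$ and $T_\epsilon\ge1/c$, every deterministic algorithm needs $\Omega(T_\epsilon)$ jets to find an $\epsilon$-FSP of some function with $\ell$-Lipschitz gradient, $\rho$-Lipschitz Hessian and initial gap at most $\Delta$.*

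Define
$$e(x,y)=\min_p\{f(p,y)+\ell\|p-x\|^2\},\qquad E(x)=\max_ye(x,y),\qquad G(x,y)=E(x)-e(x,y).$$
The function in braces is $\ell$-strongly convex in $p$ and $\mu$-strongly concave in $y$. Let $(p(x),\hat y(x))$ be its saddle point. By the minimax theorem, $E(x)=\min_p\{P(p)+\ell\|p-x\|^2\}$, so $E(x_0)-\inf E\le\Delta$. The next lemma is essentially contained in [4, 5].

**Lemma 2.4.** *The map $p$ is $2$-Lipschitz and $\hat y$ is $\sqrt\kappa$-Lipschitz. The function $G(x,\cdot)$ is convex and $G(x,y)\ge\frac\mu2\|y-\hat y(x)\|^2$. The Hessian of $e$ is $\mathcal O(\rho)$-Lipschitz.*

*Proof.* Strong monotonicity of the saddle conditions gives
$$\ell\|p(x)-p(x')\|^2+\mu\|\hat y(x)-\hat y(x')\|^2\le2\ell\langle x-x',p(x)-p(x')\rangle,$$
which implies both Lipschitz bounds. The claims on $G$ hold because $e(x,\cdot)$ is a minimum of $\mu$-strongly concave functions.

Let $p$ attain the minimum in $e(x,y)$. The quadratic form of $\nabla^2e(x,y)$ at $(s,v)$ equals
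$$\min_q\{(q,v)^\top\nabla^2f(p,y)(q,v)+2\ell\|q-s\|^2\}.$$
The optimal $q$ is the derivative of $p$ in the direction $(s,v)$, and $\|q\|\le2\|s\|+\|v\|$. The last claim follows. ∎

The jet of $e$ can be computed to accuracy $\xi$ by gradient descent on $p$, a problem with condition number at most $3$. The ellipsoid method in $y$ [20] then gives $E(x)$, $\hat y(x)$ and $p(x)$ to accuracy $\xi$. Below, $1/\xi$ and the distances of all points from $(x_0,y_0)$ are polynomially bounded in the parameters. Each such estimate therefore costs $\tilde{\mathcal O}(1)$ calls.

## 3 A Minimax Trust Region Algorithm with Dual Contractions

In this section, we present MINIMAX-TRDC. Each stage either decreases $E$ by about $\epsilon^{3/2}/\sqrt\rho$ or finds an SSP. It does so by trapping $\hat y(x)$ in a shrinking cube.

Let $\epsilon\le\ell^2/\rho$. Choose large constants $C_1,C_2,C_3$, in this order and depending only on $m$, and set
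$$J=\Big\lceil C_3\log^2\frac{2\kappa\ell}{\sqrt{\rho\epsilon}}\Big\rceil,\quad\theta=\frac1J,\quad\lambda=\frac{\sqrt{\rho\epsilon}}{8J},\quad R=\frac\lambda{C_1\rho},\quad r=\frac{\sqrt{\rho\epsilon}\,R}{C_2\ell\kappa^3J},\quad\sigma=\frac{\lambda r^2}{2000\kappa}.$$

A stage has an anchor $a$, the trust region $\mathcal B=\{x':\|x'-a\|\le R\}$, a level $v$, an iterate $x$ and a closed cube $Q\subset\mathbb R^m$. It maintains a list of points $c_i$ and a weight $\nu$, which define
$$\Phi(x')=\max\{E(x'),v\}+\lambda\sum_i\|x'-c_i\|^2,\qquad H(x',y)=\Phi(x')+\nu G(x',y).$$
To *tighten* means to append $x$ to the list and to increase $\nu$ by $\theta$. This leaves $\Phi(x)$ unchanged and adds to $H$ the function
$$W(x',y):=\lambda\|x'-x\|^2+\theta G(x',y)\ \ge\ \lambda\|x'-x\|^2+\frac\lambda\kappa\|y-\hat y(x')\|^2.\tag{3.1}$$
The inequality follows from Lemma 2.4 and $2\lambda\le\theta\ell$.

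**Algorithm 1 (MINIMAX-TRDC).** Start with $a=x_0$.

1. Choose $v$ with $\lambda R^2/2\le E(a)-v\le\lambda R^2$. Let $Q=Q_0$ be an axis-parallel cube of side $6\sqrt\kappa R$ centered within $r$ of $\hat y(a)$. Set $x=a$ and $\nu=1$, empty the list, and tighten.
2. While the side $s$ of $Q$ is at least $r$:
   - Call CLEAR$(Z)$, where $Z$ is the part of $Q$ on the $3m$ hyperplanes that cut its edges into quarters.
   - Estimate $\hat y(x)$ within $s/16$. Replace each factor $[b,b+s]$ of $Q$ by $[b,b+\frac s2]$ if the estimated coordinate is below $b+\frac{3s}8$, by $[b+\frac s2,b+s]$ if it is above $b+\frac{5s}8$, and by $[b+\frac s4,b+\frac{3s}4]$ otherwise.
   - Tighten.
3. Call CLEAR$(Q)$.
4. Estimate $E(x)$ within $\lambda R^2/16$. If the estimate is at most $v+\lambda R^2/4$, set $a=x$ and go to Step 1. Otherwise output a point within $r$ of $p(x)$.

**Algorithm 2 (CLEAR$(Z)$).** Repeat the following $\lceil\log_4(\lambda R^2/\sigma)\rceil$ times.

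1. Tighten. Build a model $\tilde H$ of $H$ on $\mathcal B\times Z$ by applying Lemma 3.1 to each hyperplane of $Z$, or to one hyperplane through $Q$ if $Z=Q$.
2. Find $(x^+,y^+)$ that minimizes $\tilde H$ over $\mathcal B\times Z$ up to $\sigma/10$.
3. Estimate $\Phi(x)-H(x^+,y^+)$ within $\sigma/2$. If the estimate is at least $\sigma/2$, set $x=x^+$.

A stage tightens $\mathcal O(\log^2(\kappa R/r))$ times, which is less than $J$ for large $C_3$. Hence $1\le\nu\le2$. An accepted step has $\Phi(x^+)\le H(x^+,y^+)\le\Phi(x)$, so $\Phi(x)\le E(a)$ throughout the stage. Since $c_1=a$ and $E(a)-v\le\lambda R^2$, Lemma 2.4 gives
$$H(x',y)\le E(a)\quad\Longrightarrow\quad x'\in\mathcal B\ \text{ and }\ \|y-\hat y(a)\|\le2\sqrt\kappa R.\tag{3.2}$$
In particular, $x\in\mathcal B$.

The first lemma shows that the cost of a model along a dual hyperplane depends only on the dimension of that hyperplane.

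**Lemma 3.1.** *Let $\Pi$ be an axis-parallel hyperplane meeting $Q_0$. With $\tilde{\mathcal O}(\kappa^{(m-1)/2})$ calls one can construct $\tilde H$ such that*
$$|\tilde H(x',y)-H(x',y)|\le\tfrac1{10}\big(W(x',y)+\sigma\big)$$
*for all $x'\in\mathcal B$ and all $y\in Q_0$ within distance $r$ of $\Pi$.*

*Proof.* Let $S$ consist of the points of $Q_0$ whose distance from $\Pi$ is at most $2r$ or equals $2r(1+\theta/200)^k$ for an integer $k\ge0$. Thus $S$ is a thin slab together with pieces of $\tilde{\mathcal O}(1)$ hyperplanes.

Estimate $\hat y(x)$ within $r$. On $\Pi$ and on each of these hyperplanes, the points within distance $\varrho$ of the estimate have a $\varrho/(2\sqrt\kappa)$-net of size $\mathcal O(\kappa^{(m-1)/2})$. Take such nets for dyadic $\varrho$ between $\sqrt\kappa r$ and $\mathcal O(\sqrt\kappa R)$. This gives $\tilde{\mathcal O}(\kappa^{(m-1)/2})$ points, and each $y'\in S$ has a net point $y^\sharp$ with
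$$\|y'-y^\sharp\|\le4r+\frac{\|y'-\hat y(x)\|}{\sqrt\kappa}\le4r+\|x'-x\|+\frac{\|y'-\hat y(x')\|}{\sqrt\kappa}.$$

Estimate the jets of $e$ at all pairs $(x,y^\sharp)$, and let $\tilde e(x',y')$ be the value of the corresponding Taylor polynomial. The last two terms above are $\mathcal O(R)$. With accurate enough jets, Lemma 2.4, (3.1) and the choice of $C_1,C_2$ give
$$|\tilde e-e|(x',y')\le\mathcal O(\rho R)\Big(\|x'-x\|^2+\frac{\|y'-\hat y(x')\|^2}\kappa\Big)+\mathcal O(\rho r^3)\le\frac{W(x',y')+\sigma}{50}.\tag{3.3}$$
Put $\tilde E(x')=\sup_{y'\in S}\tilde e(x',y')$. Since $e=E-G$, (3.3) yields
$$\tilde E(x')\le E(x')+\tfrac1{50}(\lambda\|x'-x\|^2+\sigma).$$

For a lower bound, fix $y$ as in the statement. We claim that some $y'\in S$ has $G(x',y')\le\frac\theta{100}G(x',y)$. Note that $\hat y(x')\in Q_0$, and let $h$ be its distance from $\Pi$. If $h\le2r$, take $y'=\hat y(x')$. Otherwise, the segment from $y$ to $\hat y(x')$ has normal extent at least $h/2$. It meets $S$ at a point $y'$ whose normal distance from $\hat y(x')$ is at most $\theta h/200$. The claim follows from convexity of $G(x',\cdot)$.

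By (3.3) at this $y'$,
$$\tilde E(x')\ge E(x')-2G(x',y')-\tfrac1{50}(\lambda\|x'-x\|^2+\sigma)\ge E(x')-\tfrac1{50}\big(W(x',y)+\sigma\big).$$
Define $\tilde H$ by substituting $\tilde E,\tilde e$ for $E,e$ in $H$. The errors are multiplied by at most $1+2\nu\le5$. ∎

**Lemma 3.2.** *After CLEAR$(Z)$, we have $H\ge\Phi(x)-3\sigma$ on $\mathbb R^n\times Z$.*

*Proof.* Let $\delta=\max\{0,\Phi(x)-\inf_{\mathbb R^n\times Z}H\}$ at the start of an iteration. Initially $\delta\le\lambda R^2$. After tightening,
$$W\le H-\Phi(x)+\delta\quad\text{on }\mathbb R^n\times Z.$$
Take any $\zeta\in\mathbb R^n\times Z$ with $H(\zeta)<\Phi(x)$. By (3.2), $\zeta\in\mathcal B\times Z$. Put $\zeta^+=(x^+,y^+)$ and $d=H(\zeta^+)-H(\zeta)$. Then $W(\zeta)\le\delta$ and $W(\zeta^+)\le d+\delta$. Lemma 3.1 and the choice of $\zeta^+$ give
$$d\le\tfrac1{10}\big(W(\zeta^+)+W(\zeta)+3\sigma\big)\le\tfrac1{10}(d+2\delta+3\sigma).$$
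So $d\le(2\delta+3\sigma)/9$.

Whether or not the step is accepted, the new value of $\Phi(x)$ is at most $H(\zeta^+)+\sigma$ and at most its old value. The new $\delta$ is therefore at most $\delta/4+3\sigma/2$. Iterating proves the lemma. ∎

Next, we show that the iterate cannot escape through the boundary of the cube.

**Lemma 3.3.** *After Step 1, after each pass of Step 2, and after Step 3,*
$$\hat y(x)\in Q\qquad\text{and}\qquad H>\Phi(x)\ \text{ on }\mathbb R^n\times\partial Q.\tag{3.4}$$

*Proof.* Initially this follows from (3.2). Tightening preserves (3.4).

An accepted step does not increase $\Phi(x)$, so it preserves the inequality. Suppose that $\hat y(x^+)\notin Q$. Then the segment from $y^+\in Q$ to $\hat y(x^+)$ meets $\partial Q$ at some $y$. By convexity, $H(x^+,y)\le H(x^+,y^+)\le\Phi(x)$, a contradiction.

Now consider a contraction. The new cube contains $\hat y(x)$. A point $y$ of its boundary that is not on the old boundary lies in $Z$ and satisfies $\|y-\hat y(x)\|\ge s/16$. By (3.1) and the Lipschitz bound on $\hat y$, for every $x'$,
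$$W(x',y)\ge\frac\lambda{2\kappa}\|y-\hat y(x)\|^2\ge\frac{\lambda r^2}{512\kappa}>3\sigma.$$
Lemma 3.2 and the final tightening of the pass thus restore (3.4). ∎

**Theorem 3.4.** *Suppose that Assumption 2.1 holds and $\epsilon\le\ell^2/\rho$. Then MINIMAX-TRDC returns an $(\epsilon,\sqrt{\rho\epsilon})$-SSP of $P$ after $\tilde{\mathcal O}(\kappa^{(m-1)/2}(1+T_\epsilon))$ oracle calls.*

*Proof.* Every stage but the last decreases $E(a)$ by at least $3\lambda R^2/16$. So there are $\mathcal O(1+J^3T_\epsilon)$ stages. By Lemma 3.1, each costs $\tilde{\mathcal O}(\kappa^{(m-1)/2})$ calls.

Consider the end of the last stage, where $E(x)\ge v+3\lambda R^2/16$. Let $\bar x$ minimize $\Phi(x')+\lambda\|x'-x\|^2$ over the closed set $X=\{x':\hat y(x')\in Q\}$. Since $x\in X$,
$$H(\bar x,\hat y(\bar x))=\Phi(\bar x)\le\Phi(x).$$
By (3.2) and (3.4), $\bar x\in\mathcal B$ and $\hat y(\bar x)\notin\partial Q$. Hence $\bar x$ is interior to $X$.

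Lemma 3.2 gives $\Phi(\bar x)\ge\Phi(x)-3\sigma$. It follows that $\lambda\|\bar x-x\|^2\le3\sigma$, so $\|\bar x-x\|\le r$. All $c_i$ lie in $\mathcal B$, so it also follows that
$$\max\{E(\bar x),v\}\ge E(x)-3\sigma-4J\lambda Rr>v.$$
Thus $\bar x$ is a local minimizer of $E+q$, where $q$ is a sum of at most $J$ terms $\lambda\|\cdot-c\|^2$ with $c\in\mathcal B$.

Put $\bar p=p(\bar x)$. We have $P(\bar p+s)+\ell\|\bar p-\bar x\|^2\ge E(\bar x+s)$, with equality at $s=0$. So $s=0$ is a local minimizer of $P(\bar p+s)+q(\bar x+s)$, and
$$\|\nabla P(\bar p)\|\le4J\lambda R\le\epsilon/2,\qquad\nabla^2P(\bar p)\succeq-2J\lambda I=-\tfrac14\sqrt{\rho\epsilon}\,I.$$
The output is within $3r\le3\epsilon/(C_2\ell\kappa^3)$ of $\bar p$. Lemma 2.3(a) and $\rho\epsilon/\ell\le\sqrt{\rho\epsilon}$ complete the proof. ∎

For a scalar dual variable, strong concavity can be dropped altogether.

**Corollary 3.5.** *Let $m=1$. In Assumption 2.1, suppose only that $f(x,\cdot)$ is concave and has a maximizer in $[-D_y,D_y]$ for every $x$. For $\epsilon\le\min\{\ell^2/\rho,\ell D_y\}$, a point with $\|\nabla E(x)\|\le5\epsilon$ can be found with $\tilde{\mathcal O}(1+T_\epsilon)$ calls.*

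*Proof.* Apply Theorem 3.4 to $f-\mu y^2/2$ with $\mu=\epsilon^2/(\ell D_y^2)$ and $y_0=0$. Its value function $P_\mu$ is $\ell$-weakly convex, and $0\le P-P_\mu\le\epsilon^2/(2\ell)$. Let $x$ be the output, let $p$ attain the minimum in $E(x)=\min_p\{P(p)+\ell\|p-x\|^2\}$, and put $d=\|p-x\|$. Then
$$\ell d^2\le P(x)-P(p)\le\epsilon d+\tfrac\ell2d^2+\tfrac{\epsilon^2}{2\ell}.$$
Hence $\|\nabla E(x)\|=2\ell d\le5\epsilon$. ∎

## 4 A Hard Function of Two or Three Variables

In this section, we construct the function that makes one trust region step expensive. The notation of Section 3 is no longer used. Hidden constants are absolute, and a bound on third derivatives means a Lipschitz bound on the Hessian.

Let $m\in\{2,3\}$. Write $u=(t,z)\in\mathbb R\times\mathbb R^{m-1}$, call $t$ the *time*, and put $\langle z\rangle=\sqrt{1+\|z\|^2}$. Fix three smooth functions:

- $\chi$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and $\chi'<0$ on $(1,2)$;
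- $\Xi$ is convex, vanishes on $(-\infty,0]$, and has $\Xi'=1$ on $[1,\infty)$;
- $B$ is supported in $[0,3]$ and equals $1$ on $[1,2]$.

Let $V(u)=t+2\Xi(\langle z\rangle/3-t)$. Then $V\ge-2$, and its derivatives of orders one to three are bounded.

**Proposition 4.1.** *There are absolute constants $c,c_0\in(0,1)$ with the following property. Let $w$ be a large power of $8$. Put $q=\lfloor cw^2/\log w\rfloor$ if $m=2$, and $q=\lfloor cw^3\rfloor$ if $m=3$. For every deterministic algorithm that queries jets on $\mathbb R^m$, there are $C^2$ functions $\varphi,\psi$ such that:*

*(i) $\|D^i(\varphi-V)\|+w^3\|D^i\psi\|=\mathcal O(w^{3-i})$ for $0\le i\le3$.*

*(ii) For every $a\ge0$, each $(c_0,c_0)$-SSP of $\varphi-a\psi$ lies in $\{\psi=1\}$. If $m=2$, so does each $c_0$-FSP.*

*(iii) When the algorithm is run on $\varphi$, its first $q$ queries lie outside $\operatorname{supp}\psi$.*

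The function $\varphi$ descends along a random curve, and $\psi$ marks the end of the descent. For $m=2$, a valley of width $w$ suffices. For $m=3$, the valley has unit width and lies in nested wells of all scales up to $w$. Each well is made as wide as the earlier queries allow, so that it reveals nothing about where the curve goes next.

**The time axis.** If $m=2$, let $L=0$, $w_0=w$ and $K=w^2$. If $m=3$, let $w=8^L$, $w_j=8^j$ for $0\le j\le L$, and $K=w^3$. Put $r_j=200w_j$ and $h_j=2w_j$.

Split the time axis into consecutive intervals: pause $0$, block $1$, pause $1$, …, block $K$, pause $K$. The *level* of pause $k$ is the largest $j\le L$ such that $8^{3j}$ divides $k$. Each block has length $Cw_0$, with $C$ a large constant. Pause $0$ is $(-\infty,40r_L]$. Pause $K$ is a half-line, which we write as $[t_*-31r_L,\infty)$. Any other pause of level $j$ has length $60r_j$. Summing the lengths gives $t_*=\mathcal O(w^3)$.

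Let $\tau(t)$ be smooth, equal to $k$ on pause $k$, and increasing from $k-1$ to $k$ on block $k$ with a fixed rescaled profile. Let $d(t)$ be the minimum of $30r_L$ and the distance from $t$ to the union of the blocks.

**The curve.** Let $\xi_{i,l}$ be independent and uniform on $[-1,1]^{m-1}\cap K^{-1}\mathbb Z^{m-1}$. Define
$$\gamma(t)=w_0\sum_{i=0}^{\log_2K}\sum_{l\ge0}\theta_i2^i\,\xi_{i,l}\,B(2^{-i}\tau(t)-l),\qquad\theta_i=\begin{cases}1/\log w,&m=2,\\2^{-i/12},&m=3.\end{cases}\tag{4.1}$$
Since $\sum_i\theta_i=\mathcal O(1)$, we have $\gamma^{(k)}=\mathcal O(w_0^{1-k})$ for $k=1,2,3$, and $\|\gamma'\|\le1/2$ for large $C$. The curve is constant on each pause and zero on pause $0$. On $\{\tau\le k\}$ it depends only on the $\xi_{i,l}$ with $2^il<k$.

**The wells.** Put $\beta_0(u)=\chi(\|z-\gamma(t)\|/w_0)$. For $1\le j\le L$, we choose a set of *centers* whose times lie in $h_j\mathbb Z$. Set $\beta_j=1$ on the closed balls of radius $r_j$ about the centers. Elsewhere, set
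$$\beta_j=\frac U{1+U},\qquad U(u)=\sum_{\text{centers }c}\eta\Big(\frac{\|u-c\|-r_j}{w_j}\Big),\qquad\eta(x)=\max\{1/x-1,0\}^3.\tag{4.2}$$
A center affects only the points within distance $r_j+w_j$ of it. A *predecessor* of $(t,z)$ is a center $(t-h_j,z')$ with $\|z-z'\|\le2h_j$.

The components of $\{d\ge4r_j\}$ are the *necks* of level $j$. There is one in each pause of level at least $j$. The intervals between them are the *rooms* of level $j$. For $j<L$, each such room lies in a room of level $j+1$.

At a time $t\in h_j\mathbb Z$ in a neck, the only center is $(t,\gamma(t))$. The adversary below *builds* a room by taking as centers, in order of increasing time, all points of $h_j\mathbb Z^3$ with time in the room that

- (R1) have a predecessor;
- (R2) lie within $r_{j+1}/2$ of a center of the enclosing room of level $j+1$, if $j<L$;
- (R3) lie farther than $2r_j$ from every query answered so far.

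**The function.** Let $S_0$ be smooth and nondecreasing, with $S_0=0$ for $t\le-2$, $S_0'=2$ on $[-1,t_*]$, and $S_0'=0$ for $t\ge t_*+1$.

For $1\le j\le L$, consecutive components of $\{d\ge20r_j\}$ are $\mathcal O(w_j^3)$ apart. On each gap between them, let $S_j$ equal the value of $S_0$ at the start of the gap. On the components, let $S_j=S_0$, except for smooth transitions of length $w_j$ at their ends. Then $|S_j-S_0|=\mathcal O(w_j^3)$ and $S_j^{(k)}=\mathcal O(w_j^{3-k})$ for $k=1,2,3$.

Put $S_{L+1}=0$ and $A_j=C'w_j^3+S_j-S_{j+1}$, with $C'$ so large that $w_j^3\le A_j=\mathcal O(w_j^3)$. Let $\tilde d$ be a smoothing of $d$ with $d-1\le\tilde d\le d$, $|\tilde d'|\le1$ and bounded higher derivatives. Define
$$\Gamma(u)=\Xi\Big(\frac{\tilde d(t)}{10}-\langle z-\gamma(t)\rangle\Big),\qquad\psi(u)=\chi\Big(\frac{\|u-(t_*,\gamma(t_*))\|}w\Big),$$
$$\varphi=V-\Gamma-\sum_{j=0}^LA_j(t)\beta_j.\tag{4.3}$$
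The term $\Gamma$ is supported inside the pauses, where $\|z-\gamma(t)\|\le d(t)/10$. It satisfies $|\partial_t\Gamma|\le1/10$ and
$$\|\nabla_z\Gamma\|\ge1/2\quad\text{if }1\le\|z-\gamma(t)\|\le d(t)/10-3.\tag{4.4}$$

**The adversary.** Fix a power of two $g$ dividing $K$. The adversary keeps a counter $k\in\{0,g,2g,\dots,K\}$, initially $0$. Whenever the counter is set, it builds all unbuilt rooms that begin in a pause of index at most $k$, higher levels first. A query $(t,z)$ is treated as follows.

If $\tau(t)\le k$, answer by (4.3), and then increase $k$ by $g$.

Otherwise, let the *level* $j$ of the query be the largest level of a pause with index in $(k,\tau(t)]$, or $0$ if there is none.

- *Miss:* $\|z-\gamma(t)\|>4r_j$. Answer by (4.3) with $\Gamma$, $\beta_0$ and all centers outside the built rooms deleted. Then increase $k$ by $g$.
- *Hit:* $\|z-\gamma(t)\|\le4r_j$. First set $k$ to the least multiple of $g$ that is at least $\tau(t)$. Then answer by (4.3).

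The game ends when $k=K$, and then $\varphi$ is fully defined. We may assume that the algorithm produces a next query for every transcript.

**Lemma 4.2.** *The following hold for every outcome of the $\xi_{i,l}$.*

*(a) For $j\ge1$, every center has a predecessor, and $\beta_j=1$ within distance $0.9r_j$ of the graph of $\gamma$.*

*(b) For $j<L$, $\beta_{j+1}=1$ on a neighborhood of $\operatorname{supp}\beta_j$.*

*(c) All answers are jets of the final $\varphi$, and all queries but the last lie outside $\operatorname{supp}\psi$.*

*Proof.* For $t\in h_j\mathbb Z$ in a room, let $c(t)$ be a lattice point at time $t$ nearest to $(t,\gamma(t))$. We show that $c(t)$ is a center, by downward induction on $j$ and upward induction on $t$. Condition (R1) holds because $\sqrt2+1/2<2$. Condition (R2) holds because the enclosing room has such a center within $3h_{j+1}$.

For (R3), suppose that the room begins in pause $k_1$. Let $(t',z')$ be a query answered before the room was built, so that the counter was then below $k_1$. If $\tau(t')<k_1$, a whole neck separates the query from the room. Otherwise it was a miss of level at least $j$. If it were within $2r_j$ of $c(t)$, then $\|z'-\gamma(t')\|\le2r_j+h_j+r_j<4r_j$, a contradiction.

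So $c(t)$ is a center, and in particular the first center of each neck has a predecessor. This proves (a). Part (b) follows from (R2) for room centers, and from (a) for neck centers and for $\beta_0$.

For (c), note that on $\{\tau\le k\}$ the formula (4.3) involves only the built rooms and the restriction of $\gamma$ to this set. Near a miss of level $j$, the functions $\Gamma,\psi,\beta_0$ and the neck centers contribute nothing, since at that time they reach at most $3r_j$ from the curve. Rooms built later contribute nothing by (R3). So all answers are correct. A query in $\operatorname{supp}\psi$ is a hit with $\tau(t)=K$ and ends the game. ∎

**Lemma 4.3.** *One can choose $g$ and the outcome of the $\xi_{i,l}$ so that the game has more than $q$ queries.*

*Proof.* For a multiple $k<K$ of $g$, consider the modified game in which every query with $\tau(t)>k$ is declared a miss. Its counter reaches $k$ exactly. Let $(t,z)$ be the next query. It depends only on the $\xi_{i,l}$ with $2^il<k$.

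If the true counter visits $k$, then no earlier hit had $\tau>k$, so $(t,z)$ is also the true query at $k$. Put $D=\tau(t)-k$. Let $Y_k=D$ if this query is a hit at counter $k$, and $Y_k=0$ otherwise. The true counter advances from $k$ by at most $g+Y_k$.

If $D<2$, then $Y_k\le2$. Otherwise, choose $i$ with $2^{i+1}\le D<2^{i+2}$, and let $l=\lfloor2^{-i}\tau(t)\rfloor-1$. Then $2^il>k$, and $\xi_{i,l}$ has coefficient $w_0\theta_i2^i$ in (4.1). Condition on all the other variables. For a query of level $j$, the conditional expectation of $Y_k$ is
$$\mathcal O\Big(D\Big(\frac{w_j}{w_0\theta_iD}\Big)^{m-1}\Big).$$

For $m=2$, this is $\mathcal O(\log w)$. For $m=3$, it is $\mathcal O(w_j^2D^{-5/6})$. In that case $D\ge\delta_j(k)$, where $\delta_j(k)$ is the distance from $k$ to the next larger multiple of $8^{3j}$. Comparison with an integral shows that the average of $\delta_j(k)^{-5/6}$ over the multiples $k$ of $g$ is at most $6\cdot8^{-5j/2}$. So the average of $\mathbb EY_k$ is $\mathcal O(\sum_j8^{-j/2})=\mathcal O(1)$, uniformly in $g$.

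We can therefore choose $g=\mathcal O(\log w)$ for $m=2$, and $g=\mathcal O(1)$ for $m=3$, so that $\mathbb E\sum_kY_k\le K/2$. For some outcome $\sum_kY_k\le K/2$, and then the game has at least $K/(2g)>q$ queries. ∎

The walls of the wells may contain stationary points. The next lemma shows that these have definite negative curvature. Here $\Delta_z$ denotes the Laplacian in $z$.

**Lemma 4.4.** *Let $1\le j\le L$.*

*(a) The function $\beta_j$ is $C^2$, and $\|D^k\beta_j\|=\mathcal O(w_j^{-k})$ for $k\le3$.*

*(b) If $d(t)\ge6r_j$, then $\beta_j(t,\cdot)$ is a nonincreasing function of $\|z-\gamma(t)\|$, and $|\partial_t\beta_j|\le\|\nabla_z\beta_j\|$.*

*(c) Let $c_0$ be small enough. At any point where $A_j\partial_t\beta_j\ge1/2$ and $A_j\|\nabla_z\beta_j\|\le c_0$, we have $A_j\Delta_z\beta_j>2c_0$.*

*Proof.* Let $u$ lie outside the balls. Put
$$\omega=1-\beta_j=\frac1{1+U},\qquad x_c=\frac{\|u-c\|-r_j}{w_j},\qquad n_c=\frac{u-c}{\|u-c\|}.$$
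Call $c$ *active* if $x_c<1$. There are $\mathcal O(1)$ active centers.

(a) Let $x=\min\{1,\min_cx_c\}$. Then $1+U\asymp x^{-3}$ and $\|D^kU\|=\mathcal O(x^{-3-k}w_j^{-k})$. Hence $\|D^k\omega\|=\mathcal O(x^{3-k}w_j^{-k})$. So $\omega$ extends by zero to the balls with the stated regularity.

(b) Only neck centers matter here, and they lie on the axis $z=\gamma(t)$ with spacing $h_j$. This gives the monotonicity, and also $\|z-\gamma(t)\|^2\ge r_j^2-h_j^2/4$. The squared time distance to an active center is therefore at most $402w_j^2\le\|z-\gamma(t)\|^2$. The $z$-components of the $n_c$ all point the same way, and the inequality follows.

(c) We first show that no active center has $\|n_{c,z}\|\le0.1$ and $n_{c,t}<0$. Otherwise, let $c'$ be its predecessor and put $\varrho=\|u-c\|\ge100h_j$. Then
$$\|u-c'\|^2\le\varrho^2-2\varrho(0.99-0.2)h_j+5h_j^2\le(\varrho-w_j)^2<r_j^2,$$
so $u$ would lie in a ball.

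Call an active center *lateral* if $\|n_{c,z}\|>0.1$. The other active centers have $n_{c,t}\ge0.99$. Since $\partial_t\beta_j=-\omega^2w_j^{-1}\sum_c|\eta'(x_c)|n_{c,t}$ is positive,
$$\sum_{\rm active}|\eta'(x_c)|\le3\sum_{\rm lateral}|\eta'(x_c)|.\tag{4.5}$$
With $\zeta_c=1/x_c-1$, we have
$$|\eta'(x_c)|=3\zeta_c^2(1+\zeta_c)^2,\qquad\eta''(x_c)=6\zeta_c(1+\zeta_c)^3(1+2\zeta_c)\ge8|\eta'(x_c)|.$$
Also $\Delta_z\|u-c\|\le2/r_j=1/(100w_j)$. Therefore
$$w_j^2\Delta_zU\ge\frac1{100}\sum_{\rm lateral}\eta''(x_c)-\frac1{100}\sum_{\rm active}|\eta'(x_c)|\ge\frac1{200}\sum_{\rm lateral}\eta''(x_c).$$

Let $\zeta$ be the largest lateral $\zeta_c$, and put $b=w_j\zeta/(1+\zeta)^2$. By (4.5), every active $\zeta_c$ is $\mathcal O(\zeta)$. Hence $\omega\asymp(1+\zeta)^{-3}$. Since $A_j\asymp w_j^3$, we obtain
$$A_j\partial_t\beta_j=\mathcal O(b^2),\qquad A_j\omega^2\Delta_zU=\Omega(b),\qquad A_j\omega=\Omega(b^3).$$
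The first relation forces $b=\Omega(1)$. Finally, $\Delta_z\beta_j=\omega^2\Delta_zU-2\|\nabla_z\beta_j\|^2/\omega$. Thus $A_j\Delta_z\beta_j\ge\Omega(1)-\mathcal O(c_0^2)$, which exceeds $2c_0$ for small $c_0$. ∎

*Proof of Proposition 4.1.* Part (iii) follows from Lemmas 4.2(c) and 4.3.

For (i), let $j$ be the least level with $u\in\operatorname{supp}\beta_j$, if there is one. By Lemma 4.2(b), the sum in (4.3) equals $A_j\beta_j+S_{j+1}+\text{const}$ near $u$. The bounds follow from Lemma 4.4(a) and the bounds on $\gamma$, $S_j$ and $\tilde d$.

For (ii), we first record that
$$\sum_jA_j'\beta_j=2\beta_0\quad\text{whenever }\|z-\gamma(t)\|>d(t)/10-3.\tag{4.6}$$
Indeed, if $A_j'(t)\ne0$ for some $j\ge1$, then $d(t)\ge20r_j$. So only neck centers are nearby, $\|z-\gamma(t)\|>2r_j-3$, and $\beta_j(u)=0$. If $\beta_0(u)\ne0$, then $d(t)<20r_0$, which forces $A_0'(t)=2$.

Since $A_0\ge w_0$ and $\chi'<0$ on $(1,2)$, we can take $c_0$ so small that
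$$A_0\|\nabla_z\beta_0\|\le c_0\quad\Longrightarrow\quad|1-2\beta_0|\ge0.8.\tag{4.7}$$
Now let $F=\varphi-a\psi$, and suppose that $\|\nabla F(u)\|\le c_0$.

*Case 1: $u\in\operatorname{supp}\Gamma$.* This case includes $\operatorname{supp}\psi$. For each $j\ge1$, either $d(t)<6r_j$ and $\beta_j=1$ near $u$, or Lemma 4.4(b) applies. Moreover, $V=t$ near $u$ unless $t$ is in pause $0$, where $\gamma=0$. So the $z$-gradients of $V$, $-\Gamma$, $-A_j\beta_j$ and $-a\psi$ are all nonnegative multiples of $z-\gamma(t)$. Their norms therefore sum to at most $c_0$. In particular, $\sum_jA_j|\partial_t\beta_j|\le c_0$.

Suppose that $\|z-\gamma(t)\|\ge1$. By (4.4), the identity (4.6) applies, and $\psi=0$ near $u$. The bound on $\nabla_zV$ gives $|\partial_tV-1|\le6c_0$. By (4.7), $|\partial_tF|\ge0.8-0.1-7c_0>c_0$, a contradiction.

So $\|z-\gamma(t)\|<1$. All $\beta_j$ equal $1$ near $u$, and
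$$\partial_tF=\partial_tV-S_0'-\partial_t\Gamma-a\,\partial_t\psi.$$
This is at most $-0.9$ for $t\le t_*$ and at least $0.9$ for $t\ge t_*+1$. Hence $t_*<t<t_*+1$, and $\psi(u)=1$.

*Case 2: $u\notin\operatorname{supp}\Gamma$ and $\langle z\rangle\ge3t$.* Following predecessors back to pause $0$ shows that each center $(t',z')$ after the first neck has $\|z'\|\le2(t'-35r_L)$. Such a center cannot affect $u$. Within $\{\langle z\rangle\ge3t\}$, the first neck and $\beta_0$ affect only points of $\operatorname{supp}\Gamma$. So $F=V$ near $u$, and $\|z\|\ge1$. Here $\partial_tV=1-2\Xi'$ and $\|\nabla_zV\|\ge\Xi'/3$, which contradicts $\|\nabla F(u)\|\le c_0$.

*Case 3: $u\notin\operatorname{supp}\Gamma$ and $\langle z\rangle<3t$.* Near $u$ we have $F=t-\sum_jA_j\beta_j$, and (4.6) applies. Some $\operatorname{supp}\beta_j$ contains $u$, since otherwise $\partial_tF=1$. Take the least such $j$. By Lemma 4.2(b), the other $\beta_i$ are constant near $u$.

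If $j=0$, then $\partial_tF=1-2\beta_0-A_0\partial_t\beta_0$ and $A_0|\partial_t\beta_0|\le A_0\|\nabla_z\beta_0\|\le c_0$. This contradicts (4.7).

If $j\ge1$, which requires $m=3$, then $\partial_tF=1-A_j\partial_t\beta_j$. Lemma 4.4(c) gives $\Delta_zF<-2c_0$, so $u$ is not a $(c_0,c_0)$-SSP. ∎

## 5 Lower Complexity Bounds

In this section, we force an algorithm to solve $\Omega(T_\epsilon)$ instances of Proposition 4.1, one after another, in the same dual variables.

Let $m\in\{2,3\}$ and $N=w^3$. Let $(\varphi_k,\psi_k)$, $0\le k<M$, be pairs that satisfy parts (i) and (ii) of the proposition. Define $b:\mathbb R\to\mathbb R$ by $b(0)=0$ and $b'(x)=x^2(x-1)/(1+x^2)^{3/2}$. For $s\in\mathbb R^M$, put
$$\pi_k(s)=\chi\Big(100\sum_{i\le k}(s_i-1)^2\Big)\,\chi(100s_{k+1}^2),$$
$$F(s,u)=V(u)+C_4N\sum_{i=1}^Mb(s_i)+\sum_{k=0}^{M-1}\pi_k(s)\big[\varphi_k(u)-V(u)-N(1+s_{k+1})\psi_k(u)\big].$$
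The $\pi_k$ have disjoint supports, and their derivatives are bounded independently of $M$. By (i), the function $(s,u')\mapsto F(s,wu')/N$ has bounded second and third derivatives and a bounded $u'$-gradient. Also $F\ge-\mathcal O(MN)$ and $F(0,0)=\mathcal O(N)$.

**Lemma 5.1.** *Let $C_4$ be a large absolute constant. Suppose that $\|\nabla_sF(s,u)\|\le c_0N$ and that $u$ is a $(c_0,c_0)$-SSP of $F(s,\cdot)$. Then $s_M\ge1/2$. For $m=2$, it suffices that $u$ is a $c_0$-FSP.*

*Proof.* The last sum in $F$ has $s$-gradient $\mathcal O(N)$. So the vector $(b'(s_i))_i$ has norm $\mathcal O(1/C_4)$. For large $C_4$, each $s_i$ is then within $1/20$ of $0$ or $1$. Since $b''(1)>0$, the sum of $(s_i-1)^2$ over the coordinates near $1$ is below $1/100$.

If $s_M<1/2$, let $s_{k+1}$ be the first coordinate near $0$. Then $\pi_k=1$ near $s$, and $F(s,\cdot)=\varphi_k-a\psi_k+\text{const}$ with $a>0$. By (ii), $\psi_k(u)=1$. Hence $\partial F/\partial s_{k+1}=C_4Nb'(s_{k+1})-N\le-N$, a contradiction. ∎

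**Theorem 5.2.** *Let $\epsilon\le c\mu^2/\rho$, $T_\epsilon\ge1/c$, $D_y\ge\mu/\rho$ and $\kappa\ge1/c$. Let $n$ be large enough. For every deterministic algorithm, the following hold in the worst case over problems satisfying Assumption 2.1.*

*(a) If $m\ge2$, finding an $\epsilon$-FSP of $P$ takes $\Omega(\kappa^{1/2}T_\epsilon/\log\kappa)$ calls.*

*(b) If $m\ge3$, finding an $(\epsilon,\kappa^{3/4}\sqrt{\rho\epsilon})$-SSP of $P$ takes $\Omega(\kappa^{3/4}T_\epsilon)$ calls.*

*Proof.* Extra dual variables can be given the objective $-\frac\mu2\|\cdot\|^2$. So we take $m=2$ in (a) and $m=3$ in (b).

Let $w$ be the largest power of $8$ with $5w^4\le\kappa$, so that $w\asymp\kappa^{1/4}$. Let $R=C_5\sqrt{\epsilon/\rho}$. Write $x=(x^1,x^2)\in\mathbb R^{n-m}\times\mathbb R^m$. For a matrix $O$ with orthonormal columns $o_1,\dots,o_M$, define
$$\bar f(x^1,y)=\frac{c_1\rho R^3}NF\Big(\frac{O^\top x^1}R,\frac{wy}R\Big),\qquad f(x,y)=\bar f(x^1,y)-\mu\|y-w^2x^2\|^2,$$
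with starting pair $(0,0)$. We choose $c_1$ small, then $C_5$ large, and then $c$ small.

*The problem is admissible.* For small $c_1$, the Hessian of $\bar f$ is $\rho$-Lipschitz, $\|\nabla^2\bar f\|\le\rho R$, and $\|\nabla_y\bar f\|\le\rho R^2$. For small $c$, we have $\rho R\le\mu$. So $f(x,\cdot)$ is $\mu$-strongly concave, and $\|\nabla^2f\|\le\mu+2\mu(1+w^4)\le\ell$.

The optimality condition in $y$ gives $\|y^*(0)\|\le\rho R^2/(2\mu)\le R\le D_y$. Hence $P(0)\le\mathcal O(\rho R^3)$. On the other hand, $P(x)\ge\bar f(x^1,w^2x^2)\ge-\mathcal O(M\rho R^3)$. We can thus take $M=\Omega(T_\epsilon)$ with initial gap at most $\Delta$.

*Solutions have $s_M\ge1/2$.* Put $s=O^\top x^1/R$ and $u=wy^*(x)/R$. By Lemma 2.3(a) and $\nabla_y\bar f=2\mu(y^*(x)-w^2x^2)$,
$$\nabla_{x^1}P=\frac{c_1\rho R^2}N\,O\nabla_sF,\qquad\nabla_{x^2}P=c_1\rho R^2\,\nabla_uF,$$
$$\nabla^2_{x^2x^2}P=2\mu w^4\Lambda(2\mu I-\Lambda)^{-1},\qquad\Lambda:=\nabla^2_{yy}\bar f=\frac{c_1\rho R}w\nabla^2_{uu}F.$$
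If $c_0c_1C_5^2\ge1$, then $\|\nabla P(x)\|\le\epsilon$ implies $\|\nabla_sF\|\le c_0N$ and $\|\nabla_uF\|\le c_0$.

Since $\|\Lambda\|\le\mu$, an eigenvalue of $\nabla^2_{uu}F$ below $-c_0$ yields an eigenvalue of $\nabla^2P$ below $-\frac23c_0c_1C_5w^3\sqrt{\rho\epsilon}$. For large $C_5$, this is below $-\kappa^{3/4}\sqrt{\rho\epsilon}$. By Lemma 5.1, every solution in (a) or (b) has $s_M\ge1/2$.

*The resisting oracle.* Count the output of the algorithm as a further query. We run phases $k=0,\dots,M-1$ of $q$ queries each. At the start of phase $k$, the vectors $o_1,\dots,o_k$ and the pairs $(\varphi_i,\psi_i)$ with $i<k$ are fixed.

Consider a query with $x^1\perp o_{k+1},\dots,o_M$ and $wy/R\notin\operatorname{supp}\psi_k$. The jet of $b$ at $0$ vanishes. Near this query, $\pi_i=0$ for $i>k$, and $\chi(100s_{k+1}^2)=1$. So the jet of $f$ is determined by the fixed data and the jet of $\varphi_k$ at $wy/R$.

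Answering by this rule turns the algorithm into one that queries jets of $\varphi_k$. Proposition 4.1 supplies $(\varphi_k,\psi_k)$ such that its next $q$ queries avoid $\operatorname{supp}\psi_k$. After these queries, choose $o_{k+1}$ orthogonal to $o_1,\dots,o_k$ and to the $x^1$-parts of all queries so far. This is possible if $n\ge M(q+1)+m$.

At the end, every answer is a true jet of $f$, and each of the first $Mq$ queries has $s_M=0$. None of them is a solution. Since $q=\Omega(\kappa^{1/2}/\log\kappa)$ for $m=2$ and $q=\Omega(\kappa^{3/4})$ for $m=3$, the theorem follows. ∎

*Proof of Theorem 1.1.* For $m\le2$, the upper bounds are Theorem 3.4. For $m\ge3$, apply Lemma 2.3(b) with accuracy $\epsilon/12$.

For $m\ge2$ and large $\kappa$, the lower bounds are Theorem 5.2. For $m=1$ or bounded $\kappa$, subtract $\frac\mu2\|y\|^2$ from the hard function of Lemma 2.3(c).

For $m\le2$, the lower bounds hold for $\epsilon$-FSPs and the upper bounds hold for $(\epsilon,\sqrt{\rho\epsilon})$-SSPs. This proves the last claim. ∎

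## 6 Conclusions

We have determined the deterministic high-accuracy complexity of finding second order stationary points of nonconvex-strongly concave minimax problems in every fixed dual dimension. The exponent of the condition number is $\min\{(m-1)/2,\,3/4\}$. With one dual variable, the problem needs no more oracle calls than plain minimization, up to logarithms. With three, it is as hard as with arbitrarily many.

Three questions remain open. Our lower bounds do not cover randomized algorithms. For first order stationarity with fixed $m\ge3$, our results only place the exponent between $1/2$ and $3/4$. We also do not know whether the subproblems of MINIMAX-TRDC can be replaced by ones solvable in polynomial time.
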